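# Nearly Tight Memory Bounds for the Accumulated Statistics of Online Convolutive Pattern Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online convolutive non-negative sparse coding learns $R$ patterns of $P$ frames in $M$ dimensions from accumulated statistics of size $MRP+R^2P^2$. We determine, up to logarithmic factors, how much of this memory is needed. We consider worst-case streams of polynomially bounded size, non-negative patterns under a convex norm constraint, $P\ge24$, and $\varepsilon$ below an absolute constant. To minimize the empirical cost within a factor $1+\varepsilon$, plus an inverse-polynomial additive error, any learner must carry
$$\Omega\big(MRP+R^2P\min\{P,\varepsilon^{-1/2}\}\big)$$
bits between signal pieces, even if it is randomized. A deterministic learner attains this bound up to a polylogarithmic factor. The quadratic dependence on $P$ is thus unavoidable at accuracy $P^{-2}$, while nearly linear dependence suffices at any fixed accuracy. When $M>R$ and there is no sparsity penalty, the second term of the lower bound also applies to every one-pass learner that sees only the signals and approaches the optimal batch cost.

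**Index Terms**

Non-negative matrix factorization, convolutive NMF, online pattern learning, memory lower bounds, spectral approximation

## I. Introduction

Convolutive non-negative matrix factorization represents a spectrogram as a sum of shifted patterns, each spanning several frames [1]. Batch learning revisits the whole training set in every iteration, which is impractical for large corpora. Online dictionary learning [2] instead fixes the coefficients of each sample once and keeps only their second-order statistics.

Wang, Vipperla, Evans and Zheng [3] brought this approach to convolutive non-negative sparse coding (CNSC). They cut the signal into pieces and accumulate two arrays, $A$ and $B$, with $R^2P^2$ and $MRP$ entries. The array $A$ holds one $R\times R$ matrix for every *pair* of shifts, because a pattern that starts near the end of a piece is truncated there. Without truncation $A$ would be block Toeplitz, and $O(R^2P)$ numbers would describe it. This raises the question of how much of $A$ a learner has to remember.

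Later convolutional learners keep statistics of quadratic size [4], or use circular convolution to work frequency by frequency [5], [6], which changes the cost function. Stochastic gradient methods [6] keep no statistics, but offer only asymptotic guarantees for random samples. Streaming lower bounds for least squares [7] use unstructured design matrices, and those in [8] concern the application of a fixed Toeplitz operator.

The statistic of a single piece has low displacement rank [9]. Matrices of this kind can be compressed hierarchically in the Fourier basis [10], but the rank bounds grow with the displacement rank, which here grows with the number of pieces. The results in [11] permit high displacement rank when the displacement has rapidly decaying singular values, and measure errors relative to the largest singular value. We know of no earlier superlinear memory lower bound in $P$ for this problem, nor of a subquadratic summary with relative error.

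We prove three results. All concern polynomially bounded streams, and the lower bounds assume $P\ge24$ and sufficiently small $\varepsilon$ or $\delta$.

1. Minimizing the empirical cost over a convex pattern set within a factor $1+\varepsilon$, plus an inverse-polynomial error, takes $MRP+R^2P\min\{P,\varepsilon^{-1/2}\}$ bits, up to a polylogarithmic factor.
2. Recovering a polynomially conditioned $A$ with relative spectral error $\delta$ takes $R^2P\min\{P,1/\delta\}$ bits, again up to a polylogarithmic factor. The lower bound holds even for independent, identically distributed (i.i.d.) pieces with binary coefficients.
3. For $M>R$ and zero sparsity penalty, $\Omega(R^2P\min\{P,\varepsilon^{-1/2}\})$ bits are needed by any one-pass learner that approaches the batch optimum to the same accuracy, whether or not it uses accumulated statistics.

Several tools are borrowed: discarding weak directions of a covariance sketch [12], merging summaries in a binary tree [13], time–frequency concentration [14], Krivine's use of Gaussian signs [15], and the quadratic gain in accuracy familiar from sketched regression [16]. The new ingredients are a filter-bank decomposition of $A$ into terms of small effective rank, and a family of binary sources showing that the resulting memory bound is nearly optimal.

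Section II formulates the problem and presents the compressed learner. Section III proves the bounds, and Section IV concludes. Standard facts are collected in the Appendix.

## II. Online convolutive pattern learning with bounded memory

### A. Problem formulation

A piece of length $N$ consists of a signal $X\in\mathbb R_+^{M\times N}$ and coefficients $H\in\mathbb R_+^{R\times N}$, with columns indexed from $0$. For patterns $W(0),\dots,W(P-1)\in\mathbb R^{M\times R}$, the reconstruction is
$$(W*H)_i=\sum_{p=0}^{P-1}W(p)H_{i-p},\qquad 0\le i<N,$$
where $H_i=0$ for $i<0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Put $n=RP$ and regard $W$ as an $M\times n$ matrix. The empirical cost of a stream is
$$F(W)=\sum_t\|X_t-W*H_t\|^2=\operatorname{Tr}(WAW^\top)-2\operatorname{Tr}(WB^\top)+\sum_t\|X_t\|^2. \tag{1}$$
Here $A$ and $B$ are the statistics of [3]. We omit the sparsity penalty, which does not depend on $W$. Until Section III-C the coefficients are part of the input, so the results concern the pattern update stage of the learner.

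We work under the following assumptions.

(A) **The stream is bounded.** The number of pieces, their lengths and their entries are at most a known number $\Lambda$. We put $L=\log_2\Lambda$.

(B) **The pattern set is convex.** It is $\mathcal W=\{W\ge0:\|W(p)\|\le1\text{ for all }p\}$, the convex relaxation of the normalization in [3].

(C) **Memory is the state kept between pieces.** The learner reads each piece once, retains $S$ bits after each piece, and computes its output from the final state. Computation within a step and random bits are free. A randomized learner must succeed with probability at least $2/3$ on every stream.

Write $Q'\approx_\delta Q$ for $(1-\delta)Q\preceq Q'\preceq(1+\delta)Q$. We study two tasks.

- *$\varepsilon$-learning:* output $W\in\mathcal W$ with $F(W)\le(1+\varepsilon)\min_{\mathcal W}F+1/\Lambda$.
- *$\delta$-recovery:* given that $A\succeq I/\Lambda$, output $\tilde A\approx_\delta A$.

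All implied constants are absolute.

### B. Compressed statistics

Let $P\ge2$, $0<\delta\le1/2$ and $\Lambda\ge MRP/\delta$. Set
$$J=\lceil\log_2P\rceil,\quad \sigma=\Lambda^{-5},\quad\tau=\Lambda^{-20},\quad\eta=\Lambda^{-30},\quad\delta_1=\frac{\delta}{4(L+2)},\quad\delta_2=\frac{\delta_1}{4(J+1)}.$$
For a block of $u$ pieces, define the regularized cost $F^\sigma(W)=F(W)+\sigma u(1+\|W\|^2)$.

We identify a row of $W$ with a polynomial $v(z)=\sum_pv(p)z^p$ whose coefficients lie in $\mathbb C^R$. For a polynomial of any degree, define
$$y_{t,v}(k)=\sum_{p\ge0}(H_t)_{N_t-1-k-p}^\top v(p)\quad(k\ge0),\qquad \mathcal A(v)=\sum_t\sum_{k\ge0}|y_{t,v}(k)|^2.$$
Thus $y_{t,v}$ is the reconstruction read backwards from the end of piece $t$, and $\mathcal A(v)=v^*Av$ when $\deg v<P$. The definition and Young's inequality give
$$y_{t,zv}(k)=y_{t,v}(k+1),\qquad \mathcal A(v)\le u\Lambda^5\|v\|^2. \tag{2}$$

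The learner uses a complete binary tree of depth $J$, in which every node $\nu$ carries a scalar polynomial filter $\psi_\nu$. The root $o$ has $\psi_o=1$. The children $\nu0,\nu1$ of $\nu$ have filters $\alpha_\nu\psi_\nu$ and $\beta_\nu\psi_\nu$, where $|\alpha_\nu|^2+|\beta_\nu|^2=1$ on the unit circle. Lemma 3.1 constructs these filters, together with subspaces $V_{\nu,P}\subset\mathbb C^n$ that describe their pass bands. Neither depends on the data. Let $\Pi_\nu$ be the orthogonal projection onto $V_{\nu,P}$.

Define Hermitian $n\times n$ matrices by $v^*A_\nu v=\mathcal A(\psi_\nu v)$. Put $D_\nu=A_\nu-A_{\nu0}-A_{\nu1}$ at internal nodes and $D_\nu=A_\nu$ at leaves. For a node of depth $j$, put $\rho_\nu=\sigma u2^{-j}$ and
$$G_\nu=A_\nu+\rho_\nu I=\rho_\nu I+\sum_{\mu\text{ in the subtree of }\nu}D_\mu. \tag{3}$$

A *summary* of the block consists of matrices $\tilde D_\nu\succeq0$ with range in $V_{\nu,P}$, a real $M\times n$ matrix $\tilde W$, and a number $\tilde c\ge0$. It defines matrices $\tilde G_\nu$ through the last expression in (3), and a function of real $W$,
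$$\tilde F(W)=\tilde c+\operatorname{Tr}\big((W-\tilde W)\tilde G_o(W-\tilde W)^\top\big).$$
To add two summaries, we add their matrices node by node, add their functions $\tilde F$, and complete the square.

**Algorithm 1: Compressed online learning**

1. For each new piece, form its *raw summary*. Here $\tilde D_\nu=\Pi_\nu D_\nu\Pi_\nu$, and $\tilde W,\tilde c$ are the unconstrained minimizer and minimum of $F^\sigma$ for that piece. Apply Algorithm 2 and store the result.
2. While two stored summaries cover equally many pieces, replace them by their sum and apply Algorithm 2 to it.
3. At the end, output a minimizer over $\mathcal W$ of the sum of the stored functions $\tilde F$.

**Algorithm 2: Reduction of a summary**

1. From the input, compute every $\tilde G_\nu$ and the spectral decompositions $\tilde G_\nu^{-1/2}\tilde D_\nu\tilde G_\nu^{-1/2}=\sum_i\lambda_ix_ix_i^*$.
2. Replace $\tilde D_\nu$ by $\sum_{\lambda_i>\delta_2}g_ig_i^*$, where $g_i=\sqrt{\lambda_i}\,\tilde G_\nu^{1/2}x_i$. These vectors lie in the range of the input matrix, hence in $V_{\nu,P}$.
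3. Store each $g_i$ by its coordinates in a fixed orthonormal basis of $V_{\nu,P}$. Round these coordinates, $\tilde W$ and $\tilde c$ to $O(L)$ bits each.

## III. Memory analysis

### A. Memory of compressed learning

We first construct the filters. We then show that each $D_\nu$ has small effective rank relative to $G_\nu$, so that Algorithm 2 keeps few vectors.

**Lemma 3.1:** The polynomials $\alpha_\nu,\beta_\nu$ at depth $j$ can be chosen with degree at most $d_j=O(2^jL^2)$ so that the following holds. For every node $\nu$ of depth $j$ and $d\in\{P,d_j\}$, the polynomials of degree less than $d$ contain a subspace $V_{\nu,d}$ of dimension $O(R(d2^{-j}+L))$ such that
$$\|\psi_\nu v\|\le2\eta\|v\|\qquad\text{whenever }\deg v<d\text{ and }v\perp V_{\nu,d}.$$

*Proof:* Put $\theta_0=2\pi$, $\gamma_j=\theta_j/(8J)$ and $\theta_{j+1}=\theta_j/2+2\gamma_j$. Then $2\pi2^{-j}\le\theta_j\le11\cdot2^{-j}$ for $j\le J$, and $\theta_j\le3\pi/2$ for $j\ge1$. We arrange inductively that $|\psi_\nu|\le\eta$ outside an arc of length $\theta_j$. Note that $|\psi_\nu|\le1$ on the whole circle.

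Let $q=\lceil2\pi/\gamma_j\rceil=O(2^jL)$, and consider the kernel
$$\left|\frac{1+e^{i\omega}+\dots+e^{i(q-1)\omega}}q\right|^{2\ell}.$$
Its mean is at least $1/(q\ell)$, by Parseval's identity and Cauchy–Schwarz. It is at most $4^{-\ell}$ for $\gamma_j\le|\omega|\le\pi$. After normalization to a probability density, its mass outside $[-\gamma_j,\gamma_j]$ is at most $q\ell4^{-\ell}\le\eta^2$, for some $\ell=O(L)$.

Let $\omega_0$ be the center of the arc of $\nu$. Convolve this density with the indicator of $[\omega_0-\pi,\omega_0]$. The result is a trigonometric polynomial $h$ of degree at most $q\ell$, with $0\le h\le1$. By Theorem A1, we may write $h=|\alpha_\nu|^2$ and $1-h=|\beta_\nu|^2$.

The filter $\alpha_\nu\psi_\nu$ exceeds $\eta$ in modulus only at points of the arc that are within $\gamma_j$ of that half circle. At the root these points lie in an arc of length $\pi+2\gamma_0$. Elsewhere they lie in an arc of length $\theta_j/2+\gamma_j$, because $\theta_j/2+\gamma_j<\pi$. Both lengths are at most $\theta_{j+1}$. The other child is symmetric.

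Now let $r=\lceil e\theta_jd+\log_2(\sqrt d/\eta)\rceil$. Define $V_{\nu,d}$ as the orthogonal complement of the polynomials satisfying
$$\sum_{p<d}p^le^{ip\omega_0}v(p)=0\qquad(0\le l<r).$$
Its dimension is at most $Rr$. For $|x|\le\theta_j/2$, the Taylor remainder of $e^{ipx}$ after $r$ terms is at most $(d\theta_j/2)^r/r!\le2^{-r}$. Hence $v\perp V_{\nu,d}$ implies $\|v(e^{i\omega})\|\le\sqrt d\,2^{-r}\|v\|\le\eta\|v\|$ on the arc. Off the arc we have $|\psi_\nu|\le\eta$. Parseval's identity finishes the proof. ■

**Lemma 3.2:** For every block of $u$ pieces and every node,
$$D_\nu\succeq0,\qquad \|D_\nu-\Pi_\nu D_\nu\Pi_\nu\|_{\rm op}\le\tau u,\qquad \operatorname{Tr}(G_\nu^{-1}D_\nu)=O(RL^3).$$

*Proof:* Let $\nu$ be internal and put $d=d_j$. Fix a piece and a polynomial $v$, and extend $y=y_{t,v}$ by zero to negative indices. Define $y_\alpha(k)=\sum_l\alpha_{\nu,l}\,y(k+l)$ for all integers $k$, and define $y_\beta$ likewise. By (2), these sequences agree with $y_{t,\alpha_\nu v}$ and $y_{t,\beta_\nu v}$ for $k\ge0$.

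Parseval's identity gives $\|y_\alpha\|^2+\|y_\beta\|^2=\|y\|^2$. The terms with $k<0$ depend only on $y(0),\dots,y(d-1)$. The same identity, applied to this initial segment, shows that they total at most $\sum_{k<d}|y(k)|^2$. Summing over pieces,
$$0\le\mathcal A(v)-\mathcal A(\alpha_\nu v)-\mathcal A(\beta_\nu v)\le\mathcal A(v)-\mathcal A(z^dv).$$
Replacing $v$ by $\psi_\nu v$ gives
$$0\preceq D_\nu\preceq A_\nu-A'_\nu,\qquad\text{where }v^*A'_\nu v=\mathcal A(z^d\psi_\nu v). \tag{4}$$

In particular, $0\preceq D_\nu\preceq A_\nu$ at all nodes. By (2) and Lemma 3.1,
$$\|D_\nu-\Pi_\nu D_\nu\Pi_\nu\|_{\rm op}\le2\|D_\nu^{1/2}\|_{\rm op}\|D_\nu^{1/2}(I-\Pi_\nu)\|_{\rm op}\le4\eta u\Lambda^5\le\tau u.$$

For a finite set $T$ of lags, let $Q_T$ be the matrix of the form $v\mapsto\mathcal A(\psi_\nu v)$ on polynomials supported in $T$. Put $\varphi(T)=\log\det(I+Q_T/\rho_\nu)$. By Lemma A2, $\varphi$ is increasing and is subadditive on disjoint sets. Apply $1-x\le-\log x$ to the eigenvalues of $G_\nu^{-1}(A'_\nu+\rho_\nu I)$. With (4), this gives
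$$\begin{aligned}
\operatorname{Tr}(G_\nu^{-1}D_\nu)&\le\varphi([0,P))-\varphi([d,d+P))\\
&\le\varphi([0,d+P))-\varphi([d,d+P))\le\varphi([0,d)).
\end{aligned}$$
All eigenvalues of $Q_{[0,d)}$ are at most $u\Lambda^5$. By Lemma 3.1 and the min-max principle, all but $O(RL^2)$ of them are at most $4\eta^2u\Lambda^5$. Since $\rho_\nu\ge u\Lambda^{-6}$, each large eigenvalue contributes $O(L)$ to $\varphi([0,d))$, and the others together contribute $O(1)$.

At a leaf, $x/(1+x)\le\log(1+x)$ gives $\operatorname{Tr}(G_\nu^{-1}D_\nu)\le\varphi([0,P))$. The same count applies with $d=P$, because $P2^{-J}\le1$. ■

The next lemma is the source of the square root in our bounds.

**Lemma 3.3:** Let $Q$ be a positive definite quadratic form, and let $\tilde Q\approx_\delta Q$ with $\delta<1$. If $\tilde x$ minimizes $\tilde Q$ over a convex set, then $(1-\delta^2)Q(\tilde x)\le Q(x)$ for every $x$ in that set.

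*Proof:* Use the inner product and norm $|\cdot|$ defined by $Q$, and put $e=\tilde x-x$. By optimality, the $\tilde Q$-inner product of $\tilde x$ and $e$ is non-positive. Hence $\langle\tilde x,e\rangle\le\delta|\tilde x||e|$, and
$$Q(\tilde x)-Q(x)=2\langle\tilde x,e\rangle-|e|^2\le2\delta|\tilde x||e|-|e|^2\le\delta^2Q(\tilde x).\qquad■$$

**Proposition 3.4:** Assume (A)–(C), and let $P\ge2$ and $\varepsilon,\delta\in(0,1/2]$.

1. If $\Lambda\ge MRP/\varepsilon$, then $\varepsilon$-learning is possible deterministically with $O\big((MRP+R^2P\min\{P,\varepsilon^{-1/2}\})L^8\big)$ bits.
2. If $\Lambda\ge MRP/\delta$, then $\delta$-recovery is possible deterministically with $O(R^2P\min\{P,1/\delta\}L^8)$ bits.

*Proof:* When the minimum equals $P$, it suffices to accumulate $A$, and for learning also $B$, with $O(L)$ bits per entry. Otherwise we use Algorithm 1.

*Accuracy.* Say that a summary has *grade* $g$ if, for all nodes and all real $W$,

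- (a) $\tilde D_\nu\preceq D_\nu+g\tau uI$;
- (b) $e^{-g\delta_1}G_\nu\preceq\tilde G_\nu\preceq e^{g\delta_1}G_\nu$;
- (c) $e^{-2g\delta_1}F^\sigma(W)\le\tilde F(W)\le e^{2g\delta_1}F^\sigma(W)$.

The tree has fewer than $4P$ nodes. Changing every node matrix by at most $\tau u$ in operator norm therefore changes $\tilde G_\nu$ by at most $4P\tau u\le\delta_1\rho_\nu/4$. By Lemma 3.2, a raw summary has grade $1$. The sum of two summaries of grade $g$ has grade $g$.

We claim that Algorithm 2 raises a grade $g\le L+1$ by at most one. The matrix discarded at a node $\mu$ lies between $0$ and $\delta_2\tilde G_\mu$. At any fixed depth in the subtree of $\nu$, the matrices $\tilde G_\mu$ sum to at most $\tilde G_\nu$. Thus Step 2 reduces $\tilde G_\nu$ by at most $(J+1)\delta_2\tilde G_\nu=\delta_1\tilde G_\nu/4$.

All stored numbers are at most $\Lambda^{O(1)}$ in modulus. For $\tilde c$ and $\tilde W$, this follows from (c) and
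$$\tfrac12\sigma(1+\|\tilde W\|^2)\le\tilde F(\tilde W)=\tilde c\le\tilde F(0)\le2F^\sigma(0).$$
So $O(L)$ bits suffice for rounding to change each $\tilde D_\nu$ by at most $\tau$. This proves (a) and (b) with $g+1$, and shows that the change in $\tilde G_o$ alters $\tilde F$ by a factor within $e^{\pm\delta_1}$. Rounding $\tilde W$ and $\tilde c$ changes $\tilde F(W)$ by at most $\tau(1+\|W\|^2)$, which is a relative change below $\delta_1/2$. This proves (c) and the claim.

A stored summary of $2^h$ pieces therefore has grade $h+2\le L+2$. The sum of the stored functions lies within a factor $1\pm\delta$ of $F^\sigma$.

*Size.* By (a), (b) and Lemma 3.2, every input to Algorithm 2 satisfies
$$\operatorname{Tr}(\tilde G_\nu^{-1}\tilde D_\nu)\le2\operatorname{Tr}(G_\nu^{-1}D_\nu)+2n(L+2)\tau u/\rho_\nu=O(RL^3).$$
Hence $O(RL^3/\delta_2)=O(RL^5/\delta)$ vectors survive at each node. The node matrices of one summary occupy
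$$\sum_{j=0}^J2^j\cdot O(RL^5/\delta)\cdot O(R(P2^{-j}+L))\cdot O(L)=O(R^2PL^7/\delta)$$
bits. The pair $\tilde W,\tilde c$ occupies $O(MRPL)$ bits, and at most $L+1$ summaries are stored.

*Output.* For learning, take $\delta=\sqrt{\varepsilon/2}$. Homogenize the two quadratic functions and apply Lemma 3.3 to $\mathcal W\times\{1\}$. The output minimizes $F^\sigma$ over $\mathcal W$ within a factor $1+\varepsilon$. On $\mathcal W$, the regularizer is at most $2\Lambda^{-3}$, which gives the first claim.

For recovery, omit $\tilde W$ and $\tilde c$, and output the real part of the sum of the stored matrices $\tilde G_o$. It is within a factor $e^{\pm\delta/4}$ of $A+\sigma uI$. Since $\sigma uI\preceq\delta A/16$, the second claim follows. ■

### B. A matching lower bound

We hide a random matrix in the part of $A$ that couples early lags to late lags. Along each diagonal, this part oscillates on the order of $k$ times, with total size of order $1/k$. Such a departure from Toeplitz structure can be produced by binary coefficients, and it has $\Omega(kR^2P)$ degrees of freedom. Additional pieces then force the learner to reveal any chosen column of the hidden matrix.

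Fix $c_0>0$ with $80e\cdot4800^2c_0^2\le2^{-24}$. Let $P\ge24$ and $0<\varepsilon\le c_0^2$, and put
$$k=\min\{\lfloor P/24\rfloor,\lfloor c_0/\sqrt\varepsilon\rfloor\},\quad b=\lfloor P/(24k)\rfloor,\quad m=4kb,\quad s=kR,\quad a=\frac m{400k\sqrt s}.$$
Then $P/12\le m\le P/6$. Lags below $3m$ are called *early* and the remaining lags *late*.

Divide the $kb$ frequencies $2\pi j/m$, for $m/4\le j<m/2$, into $b$ bands of $k$ consecutive frequencies. Let $Y$ be a real matrix indexed by pairs $(r,\omega)$ of a pattern and a frequency. We require $Y$ to be block diagonal, with one $s\times s$ block per band, and to satisfy $\|Y\|_{\rm op}\le4\sqrt s$. Define the $R\times R$ matrices
$$K(q,p)_{rr'}=\frac2m\sum_{\omega,\omega'}Y_{(r,\omega),(r',\omega')}\cos(\omega q-\omega'p).$$
Let $\chi(p)=\max\{0,\min\{1,p/m,3-p/m\}\}$. Let $E$ be the symmetric $n\times n$ matrix with blocks
$$E(3m+q,p)=a\,\chi(q)\chi(p)K(q,p),\qquad0\le q,p<3m,$$
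the transposes of these blocks, and zeros elsewhere.

Let $Z$ be the delay by one lag on $\mathbb R^n$, which drops the last lag. Put
$$\mathcal G(D)=\sum_{l<P}(Z^l)^\top DZ^l,\qquad A_0=\mathcal G(I+\mathbf1\mathbf1^\top),\qquad A_*=A_0+E.$$
The matrix $A_0$ does not depend on $Y$.

**Lemma 3.5:** For every such $Y$, there is a distribution on $H\in\{0,1\}^{R\times P}$ whose single-piece statistic has mean $A_*/4$. Moreover, $I/2\preceq A_*\preceq4PnI$. For $U=\lceil1280n^2P^2/\varepsilon^2\rceil$ independent pieces, with probability at least $19/20$,
$$(4/U)A\approx_\varepsilon A_*. \tag{5}$$

*Proof:* On one period, $K=2\operatorname{Re}(\Phi Y\Phi^*)$, where $\Phi$ has orthonormal Fourier columns. On three periods in each variable, $K$ therefore has operator norm at most $24\sqrt s$.

Shifting both arguments of $K$ by one conjugates $Y$ by $\operatorname{diag}(e^{i\omega})$. Each frequency is within $\pi k/m$ of the center of its band, so this changes $Y$ by at most $(2\pi k/m)4\sqrt s$ in operator norm. On three periods it changes $K$ by at most $48\pi k\sqrt s/m$.

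The matrix $\Delta=E-Z^\top EZ$ has blocks $E(q,p)-E(q+1,p+1)$. It couples only early lags with late lags, so its diagonal is zero. Since $\chi$ is $1/m$-Lipschitz and bounded by one,
$$\|\Delta\|_{\rm op}\le a\,\frac{48(\pi k+1)\sqrt s}m\le\frac12.$$

Let $\Sigma=I+\sin[\pi\Delta/2]$, with the sine applied entrywise. By Lemma A2, $\|\Sigma-I\|_{\rm op}\le\sinh(\pi/4)<1$, so $\Sigma$ is a correlation matrix. Let $g\in\{0,1\}^n$ indicate the positive coordinates of a centered Gaussian vector with covariance $\Sigma$. Lemma A3 gives
$$4\,\mathbb E[gg^\top]=I+\Delta+\mathbf1\mathbf1^\top.$$

Set $H_{P-1-p}=g(p)$. The reconstruction of a row $w$ at frame $P-1-l$ is $g^\top Z^lw$, so this piece has statistic $\mathcal G(gg^\top)$. Telescoping gives $\mathcal G(\Delta)=E$, which proves the formula for the mean.

We have $\mathcal G(D)\succeq D$ for $D\succeq0$, and $\|\mathcal G(gg^\top)\|_{\rm op}\le Pn$. These give the bounds on $A_*$. The entries of $\mathcal G(gg^\top)$ lie in $[0,P]$, so
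$$\mathbb E\|(4/U)A-A_*\|^2\le16n^2P^2/U.$$
By Markov's inequality, the norm exceeds $\varepsilon/2$ with probability at most $1/20$. ■

For an index $i=(r,\omega)$, let $v_i\in\mathbb R^n$ equal $\sqrt{2/m}\cos(\omega p)$ at pattern $r$ and lags $m\le p<2m$, and zero elsewhere. Let $\phi_i=Z^{3m}v_i$. The vectors $v_i$ are orthonormal and early, and the vectors $\phi_i$ are orthonormal and late. Orthogonality over one period gives
$$\phi_{i'}^\top Ev_i=aY_{i'i}. \tag{6}$$
Since $\omega\in[\pi/2,\pi)$, any sum of $\cos(\omega p)$ over an interval has modulus at most $\sqrt2$. Hence
$$v_i^\top A_0v_i,\ \phi_i^\top A_0\phi_i\ \le\ P(1+4/m)\le2P. \tag{7}$$

Let $x_i^\circ$ minimize $x^\top A_*x$ subject to $x_{\rm early}=v_i$, and let $\mu_i$ be the minimum. Lemma 3.5 and (7) give $1/2\le\mu_i\le2P$. An *answer* to $i$ is a vector $x$ with
$$x_{\rm early}=v_i,\qquad x^\top A_*x\le(1+20\varepsilon)\mu_i.$$

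**Lemma 3.6:** Draw the blocks of $Y$ with independent standard Gaussian entries, conditioned on $\|Y\|_{\rm op}\le4\sqrt s$. Draw $i$ uniformly and independently. Suppose a sender who knows $Y$ sends $S$ bits to a receiver who knows $i$, and the receiver produces an answer with probability at least $3/5$. Then $S\ge kR^2P/48$, even with shared randomness.

*Proof:* Let $y_i\in\mathbb R^s$ be column $i$ of its block of $Y$. Let $\Psi$ have as columns the $s$ vectors $\phi_{i'}$ of that block, and put $\Theta=\Psi^\top A_0\Psi$. By (7) and Hadamard's inequality, $\det\Theta\le(2P)^s$.

Suppose $x$ is an answer, and put $d=x-x_i^\circ$. The vector $d$ is late, $A_*x_i^\circ$ vanishes at late lags, and the late–late block of $E$ is zero. Therefore
$$d^\top A_0d=x^\top A_*x-\mu_i\le40\varepsilon P.$$
By (6), we also have
$$\Psi^\top A_0x+ay_i=\Psi^\top A_*x=\Psi^\top A_0d.$$
Since $A_0\Psi\Theta^{-1}\Psi^\top A_0\preceq A_0$, it follows that
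$$\big\|\Theta^{-1/2}(\Psi^\top A_0x+ay_i)\big\|^2\le40\varepsilon P.$$
Thus $y_i$ lies in an ellipsoid determined by $x$ and $i$.

The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, and the standard Gaussian density is at most $(2\pi)^{-s/2}$. The Gaussian measure of this ellipsoid is therefore at most
$$\left(\frac{80e\,\varepsilon P^2}{sa^2}\right)^{s/2}\le(80e\cdot4800^2\,\varepsilon k^2)^{s/2}\le2^{-12s}. \tag{8}$$

Fix all randomness other than $Y$ and $i$ so that the success probability remains at least $3/5$. With probability at least $1/5$ over $Y$, at least half of the $bs$ indices then receive answers. By Lemma A3, the event on which $Y$ was conditioned has probability at least $2^{-b}$.

Under the unconditioned law, the columns $y_i$ are independent. Each message fixes all the ellipsoids. A union bound over messages and sets of answered indices, using (8), gives
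$$2^{-b}/5\le2^S\,2^{bs}\,2^{-6bs^2}.$$
Hence $S\ge bs^2=kR^2m/4\ge kR^2P/48$. ■

We now turn an index $i$ into a learning problem with one signal row. Let all entries of $w_0\in\mathbb R^n$ equal $1/(2R)$. Put $\zeta=1/(4R\sqrt P)$ and $U'=\lceil2PnU/\varepsilon^2\rceil$. The *test stream* has two parts.

- The sender supplies the $U$ pieces of Lemma 3.5, with $X=w_0*H$.
- For each pattern $r$, the receiver supplies $U'$ copies of a piece of length $3m$. Its matrix $H$ has a single $1$, at pattern $r$ and frame $0$. Its signal is $X=(w_0+\zeta v_i)*H$.

All entries are non-negative. Below, $A$ denotes the statistic of the sender's part, and $F_*$ denotes the minimum of $F$ over $\mathcal W$ for the whole stream.

**Lemma 3.7:** If (5) holds, then $F_*\le U$. Moreover, from any real $w$ with $F(w)\le(1+8\varepsilon)F_*+2\varepsilon$, the receiver can compute an answer to $i$.

*Proof:* Write $w=w_0+\zeta x$. Then
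$$F(w)=\frac{U\zeta^2}4\left[\frac4Ux^\top Ax+\frac{4U'}U\|x_{\rm early}-v_i\|^2\right],\qquad\frac{U\zeta^2}4\ge2.$$
We have $\|x_i^\circ\|^2\le2\mu_i\le4P$. The entries of $w_0+\zeta x_i^\circ$ therefore lie in $[0,1/R]$, so this vector is feasible. It follows that $F_*\le(U\zeta^2/4)(1+\varepsilon)\mu_i\le U$.

For the given $w$, the bracket is at most $(1+12\varepsilon)\mu_i$. By (5) and the choice of $U'$,
$$x^\top A_*x\le(1+15\varepsilon)\mu_i,\qquad\|x_{\rm early}-v_i\|^2\le\frac{\varepsilon^2\mu_i}{4Pn}.$$
Replace the early part of $x$ by $v_i$. Since $A_*\preceq4PnI$, the triangle inequality bounds the new value of the form by $(\sqrt{1+15\varepsilon}+\varepsilon)^2\mu_i\le(1+20\varepsilon)\mu_i$. ■

**Proposition 3.8:** There are absolute constants $c,C>0$ such that the following hold under (A)–(C), for $P\ge24$ and for randomized learners.

1. If $\varepsilon\le c_0^2$ and $\Lambda\ge(MRP/\varepsilon)^C$, then $\varepsilon$-learning requires
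$$S\ge c\big(MRP+R^2P\min\{P,\varepsilon^{-1/2}\}\big).$$
2. If $\delta\le c_0$ and $\Lambda\ge(MRP/\delta)^C$, then $\delta$-recovery requires $S\ge cR^2P\min\{P,1/\delta\}$. This holds even for i.i.d. pieces with binary coefficients.

*Proof:* For suitable $C$, the test streams satisfy (A). When $M>1$, set the other signal rows to zero.

For the first claim, the sender runs the learner on the first part of the stream and sends its state. The receiver continues on the second part and applies Lemma 3.7 to the first row of the output. This yields an answer with probability at least $2/3-1/20>3/5$. Lemma 3.6 gives $S\ge kR^2P/48$, and $k=\Omega(\min\{P,\varepsilon^{-1/2}\})$.

To obtain the term $MRP$, draw $W^\circ$ uniformly from $\{0,(MR)^{-1/2}\}^{M\times n}\subset\mathcal W$. Supply $R$ pieces of length $P$, each with one unit coefficient at frame $0$ in a different pattern, and with $X=W^\circ*H$. Then $F(W)=\|W-W^\circ\|^2$. Since $1/\Lambda<1/(4MR)$, a successful output determines $W^\circ$. Hence $S\ge MRP-1$.

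For the second claim, take $\varepsilon=\delta^2$ and use only the sender's pieces. When (5) holds we have $A\succeq I$, and a successful output satisfies $(4/U)\tilde A\approx_{3\delta}A_*$. The receiver minimizes $x^\top\tilde Ax$ subject to $x_{\rm early}=v_i$. By Lemma 3.3 the result is an answer, so Lemma 3.6 applies again. ■

Prefixing silent frames to a piece changes neither $F$ nor $A$. Proposition 3.8 therefore also holds when all pieces are required to have a common length between $P$ and $\Lambda$.

For $R\ge2$, the first claim also holds under the exact normalization $\|W(p)\|=1$ of [3]. Apply the construction to $R-1$ patterns, and give the last pattern zero coefficients so that it can absorb the unused norm.

### C. Batch learning and online learning

So far the coefficients have been prescribed. One might hope to save memory by choosing them differently, or by avoiding accumulated statistics altogether. We now show that the second term of the lower bound survives both changes.

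Consider the batch cost without a sparsity penalty, in which the coefficients are optimized after the patterns are known:
$$f(W)=\sum_t\min_{H\ge0}\|X_t-W*H\|^2.$$

**Proposition 3.9:** Assume (A)–(C). Let $M\ge R+1$, $P\ge24$, $\varepsilon\le c_0^2$ and $\Lambda\ge(MRP/\varepsilon)^C$, for a sufficiently large absolute constant $C$. Suppose a learner reads only the signals and outputs $W\in\mathcal W$ with
$$f(W)\le(1+\varepsilon)\inf_{\mathcal W}f+1/\Lambda.$$
Then it uses $\Omega(R^2P\min\{P,\varepsilon^{-1/2}\})$ bits.

*Proof:* Put $\Gamma=6\sqrt{PU}/\varepsilon$. Convert each piece $(X_t,H_t)$ of the test stream into a signal whose first $R$ rows are $\Gamma H_t$, whose next row is $X_t$, and whose other rows are zero.

Take patterns with $\Gamma I$ at lag zero in the first $R$ rows, and a minimizer of $F$ in the next row. Since $f$ is invariant under positive scaling of $W$, these patterns show that $\inf_{\mathcal W}f\le F_*$. When (5) holds, a successful output therefore satisfies
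$$f(W)\le(1+\varepsilon)F_*+1/\Lambda\le3U.$$

Let $W_a$ be the first $R$ rows of the output and $w_b$ the next row. Let $H'_t$ attain the minima in $f(W)$, and put $e_t=W_a*H'_t-\Gamma H_t$. Both $\sum_t\|e_t\|^2$ and $\sum_t\|X_t-w_b*H'_t\|^2$ are at most $f(W)$.

Consider the first frames of $R$ receiver pieces, one for each pattern. They show that $W_a(0)$ times some $R\times R$ matrix is within $\sqrt{3U}<\Gamma$ of $\Gamma I$. Hence $W_a(0)$ is invertible, and the receiver can compute the real row vector
$$w(z)=\Gamma\,w_b(z)W_a(z)^{-1}\pmod{z^P}.$$
Every piece has length at most $P$, so convolution is multiplication of truncated power series. Thus $w_b*H'_t=w*H_t+\Gamma^{-1}w*e_t$, and
$$\sqrt{F(w)}\le\big(1+\sqrt P\,\|w\|/\Gamma\big)\sqrt{f(W)}. \tag{9}$$

Since $A\succeq I$, we have $F(w)\ge\|w-w_0\|^2$. Together with (9), this gives
$$\|w\|\le\sqrt P+\sqrt{3U}+\|w\|\sqrt{3UP}/\Gamma,$$
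and so $\|w\|\le6\sqrt U$. Substituting into (9),
$$F(w)\le(1+\varepsilon)^2f(W)\le(1+8\varepsilon)F_*+2\varepsilon.$$
By Lemma 3.7, the receiver obtains an answer with probability at least $3/5$. Lemma 3.6 finishes the proof. ■

The lower bounds for learning use streams whose distribution changes once. They do not restrict a learner that has an unlimited supply of i.i.d. pieces, which is the setting of the convergence analysis in [3].

## IV. Conclusion

For bounded streams, a convex pattern set, $P\ge24$ and small $\varepsilon$, the pattern update of online CNSC needs $MRP+R^2P\min\{P,\varepsilon^{-1/2}\}$ bits, up to logarithmic factors. The statistics of [3] are therefore nearly optimal when $\varepsilon$ is of order $P^{-2}$ or smaller. At fixed accuracy, their quadratic term can be reduced by a factor of almost $P$. The factor $\min\{P,\varepsilon^{-1/2}\}$ is the cost of truncating patterns at the ends of pieces.

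Our upper bound concerns retained memory only. We have not reduced running time or temporary workspace, nor optimized the logarithmic factors. Under the non-convex normalization $\|W(p)\|=1$, Lemma 3.3 is unavailable, and the summaries give an upper bound with $\varepsilon^{-1}$ in place of $\varepsilon^{-1/2}$. Closing that gap, and finding the exact memory needed to compete with the batch optimum, remain open.

## Appendix

The proofs use the following standard results.

**Theorem A1 (Fejér–Riesz; see [17]).** A non-negative trigonometric polynomial of degree at most $d$ equals $|\alpha(e^{i\omega})|^2$ for some complex polynomial $\alpha$ of degree at most $d$.

**Lemma A2 (matrix inequalities; see [18]).** The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer, Hadamard). If $Q\succeq I$, every principal minor of $Q$ is at most $\det Q$. The entrywise product satisfies $\|Q\circ Q'\|_{\rm op}\le\|Q\|_{\rm op}\|Q'\|_{\rm op}$ (Schur).

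**Lemma A3 (Gaussian facts).** Two jointly Gaussian standard variables with correlation $\rho$ are both positive with probability $1/4+\arcsin(\rho)/(2\pi)$ (Sheppard). An $s\times s$ matrix with independent standard Gaussian entries has expected operator norm at most $2\sqrt s$ [19]. Its norm is therefore at most $4\sqrt s$ with probability at least $1/2$.
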